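# Recovering Clustered Features from $2Q-1$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression where the $d$ coefficients take at most $Q$ distinct real values, with both the values and the groups unknown. How many samples does an efficient algorithm need if the design can be chosen? We show that the answer is exactly $2Q-1$, for every $d\ge 2Q$. The design is explicit. The decoder is deterministic, works for all clustered vectors, and runs in time polynomial in $d$, $Q$ and the number of digits of the data. It alternates a greedy clustering step with Prony's method. Replacing clustering by lattice reduction, we then recover from $2Q$ samples every real vector that lies in some $Q$-dimensional subspace spanned by integer vectors of bounded size. This number is again optimal, and the decoder needs neither a description of the subspaces nor a projection onto them. Both decoders amplify noise exponentially, which we prove unavoidable at these sample sizes.

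## 1. Introduction

Forcing the coefficients of a linear model to take only $Q$ values partitions the features into $Q$ groups. Roulet, Fogel, d'Aspremont and Bach [2015] write this constraint as a union of $Q$-dimensional subspaces and analyze a projected gradient method whose projection is one-dimensional k-means. On isotropic random data, their guarantee requires a number of samples of order $d\log Q$, because there are about $Q^d$ subspaces. They conclude that clustering, unlike sparsity, brings no real reduction in sample size. Later work treats the same constraint by convex regularization [Jalali et al., 2019] or mixed integer programming [Wang et al., 2022].

The most basic result on sparsity, however, concerns a chosen design. Prony's method [1795] recovers any $Q$-sparse vector efficiently from $2Q$ measurements, and no method can use fewer. Here we ask whether clustered vectors have such a method.

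The obstacle is computational. A generic design is injective on a finite union of subspaces once its number of rows reaches the largest dimension of a sum of two of them [Lu and Do, 2008; Blumensath and Davies, 2009], but this gives no decoder beyond exhaustive search. Iterative decoders need a projection oracle and a well-conditioned embedding [Blumensath, 2011]. We will see that no such embedding of clustered vectors exists with so few rows.

More is known when the values are given in advance. Convex programs recover binary vectors from about $d/2$ random samples [Keiper et al., 2016]. Lattice reduction needs a single random sample if the coefficients are bounded rationals with a known denominator, or belong to a known finite set of rationally independent numbers [Gamarnik and Zadik, 2018; Gamarnik et al., 2019]. These models are discrete, whereas ours has $Q$ real unknowns that can be arbitrarily close to one another. We know of no published decoder for it that is polynomial in $d$ and $Q$ and uses a number of samples independent of $d$.

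We first show that $2Q-1$ samples, the minimum needed for uniqueness, suffice for recovery in polynomial time (Proposition 4.2). The design is a Vandermonde matrix whose columns decay geometrically, as in a superincreasing knapsack. The decoder guesses each coefficient from the preceding ones, which are known more accurately, and corrects the few bad guesses by Prony's method with erasures. Forbes and Shpilka [2012] reduced low-rank matrix recovery to a sequence of such sparse problems, and we borrow this plan from them. What is new is the way guesses are made and counted.

We then go beyond clustering. A single design with $2Q$ rows and a single polynomial-time decoder handle all $Q$-dimensional subspaces spanned by integer vectors of a given bit length (Proposition 5.2). This covers sparse and clustered models, and also vectors that are sparse in an arbitrary, unknown integer dictionary. The result is a real counterpart of rank-metric codes, which correct errors of rank $Q$ over a subfield using $2Q$ checks [Gabidulin, 1985; Augot et al., 2013]. Those codes rely on a nontrivial field automorphism, and $\mathbb R$ has none.

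Finally, these savings are paid for in precision. Our clustering decoder uses $O(Qd\log d)$ extra bits per label. For $d\ge4Q$, any method with $2Q-1$ samples needs $\Omega(d)$ (Proposition 4.3). Our results therefore concern chosen designs and accurate labels, and do not contradict the analysis of isotropic data by Roulet et al.

## 2. Clustering features with a chosen design

We observe $y=Xw+\eta$, where $X\in\mathbb R^{n\times d}$, the vector $w$ belongs to a model $\mathcal W\subset\mathbb R^d$, and $\|\eta\|_\infty\le\nu$ for a known $\nu>0$. Rows of $X$ have $\ell_1$ norm at most one. The vector $w$ is real, while $y$ and $\nu$ are rational, since rounding can be included in $\eta$. Running times count bit operations. We write $[d]=\{1,\dots,d\}$.

A decoder has *amplification* $\kappa$ on $\mathcal W$ if it maps $(y,\nu)$ to a vector $z$ with $\|z-w\|_\infty\le\kappa\nu$, for all such $w$ and $\eta$. Taking $y$ near the midpoint of $Xw$ and $Xw'$ shows that this forces
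$$
\|w-w'\|_\infty\le\kappa\,\|X(w-w')\|_\infty\qquad\text{for all }w,w'\in\mathcal W. \tag{1}
$$
In particular, $X$ must be injective on $\mathcal W$.

### 2.1. Models

Clustered vectors form the set
$$
\mathcal W_Q=\{Zv:\ Z\in\{0,1\}^{d\times Q},\ Z\mathbf 1=\mathbf 1,\ v\in\mathbb R^Q\}.
$$
For an integer $B\ge1$, replacing the assignment matrix by a bounded integer matrix gives the larger set
$$
\mathcal R_{Q,B}=\{Zv:\ Z\in\{-B,\dots,B\}^{d\times Q},\ v\in\mathbb R^Q\}.
$$
The usual dimension count gives lower bounds on $n$.

**Proposition 2.1.** *Let $d\ge2Q$. If $X$ is injective on $\mathcal W_Q$, then $n\ge2Q-1$. If $X$ is injective on a set containing all $Q$-sparse vectors, such as $\mathcal R_{Q,B}$, then $n\ge2Q$.*

**Proof.** The vectors $h$ that are constant on $\{2Q-1,\dots,d\}$ form a space of dimension $2Q-1$. Given such an $h$, let $w$ equal $h$ on $[Q-1]$ and $h_d$ elsewhere. Then $w'=w-h$ has at most $Q-1$ nonzero entries, so $w,w'\in\mathcal W_Q$. Hence $X$ is injective on this space. Likewise, any vector supported on $[2Q]$ is a difference of two $Q$-sparse vectors. ∎

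### 2.2. Design matrix

Let $2\le n<d$, and set
$$
H=(d+1)^n\ge16,\qquad \epsilon=H^{-7}.
$$
For an integer $\beta\ge H^8$, to be specified for each model, we use
$$
X_{ij}=j^{\,i-1}\beta^{-j},\qquad i\in[n],\ j\in[d]. \tag{2}
$$
Its rows have $\ell_1$ norm at most $2H/\beta\le1$. We write $V_{ij}=j^{\,i-1}$ for the underlying Vandermonde matrix.

Given $r>0$, put $r_j=r\beta^j$ for $0\le j\le d$. We call $z$ an *$r$-approximation* of $w$ if
$$
|z_j-w_j|\le r_j\qquad\text{for all }j\in[d].
$$
Each coordinate is then known $\beta$ times more accurately than the next.

## 3. Decoding algorithm

We now describe the part of the decoder that is common to both models. It repeatedly turns an $r$-approximation into an $r/2$-approximation.

### 3.1. Prony's method with erasures

In Prony's method, a nonzero entry at an unknown position (an error) costs two measurements, and one at a known position (an erasure) costs one [Forbes and Shpilka, 2012, Section 7.1]. We need a version in which the other entries are only small.

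**Proposition 3.1.** *Let $u\in\mathbb R^d$, $E\subset[d]$ and $F=\{j\notin E:|u_j|>\epsilon\}$, and suppose that $|E|+2|F|\le n$. Given $E$ and a rational vector $s$ with $\|s-Vu\|_\infty\le\epsilon$, one can compute in polynomial time a vector $\hat u=\mathrm{Prony}(s,E)$ with $\|\hat u-u\|_\infty\le1/4$.*

**Proof.** For a polynomial $f=\sum_{i=1}^{n}f_ix^{i-1}$, write $L(f)=\sum_if_is_i$ and $\|f\|_1=\sum_i|f_i|$. This norm is submultiplicative, and $|f(j)|\le d^{n-1}\|f\|_1$ on $[d]$. If $|u_j|\le\gamma$ outside a set $G$, with $\gamma\ge\epsilon$, we therefore have
$$
\Big|L(f)-\sum_{j\in G}u_jf(j)\Big|\le\gamma(d^n+1)\|f\|_1\le\gamma H\|f\|_1. \tag{3}
$$
For $S\subset[d]$, let $\Lambda_S=\prod_{j\in S}(x-j)$. Then $\|\Lambda_S\|_1\le(d+1)^{|S|}$, and $|\Lambda_S(j)|\ge1$ at integers $j\notin S$.

Put $k=\lfloor(n-|E|)/2\rfloor\ge|F|$. By linear programming, find a polynomial $p$ of degree at most $k$ with
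$$
p(0)=1,\qquad\|p\|_1\le2^k,\qquad|L(x^i\Lambda_E\,p)|\le\epsilon H^2\quad(0\le i<k). \tag{4}
$$
The polynomials $x^i\Lambda_Ep$ have degree less than $n$ and norm at most $H$. By (3) with $G=E\cup F$, the choice $p=\prod_{j\in F}(1-x/j)$ is feasible.

Let $p$ be any solution of (4), let $j\in F$, and put $f=\Lambda_{F\setminus\{j\}}\Lambda_E\,p$. Since $\Lambda_{F\setminus\{j\}}$ has degree less than $k$, (4) gives $|L(f)|\le\epsilon H^3$. Moreover $\|f\|_1\le(d+1)^{|E|+2k-1}\le H$, and $f$ vanishes on $(E\cup F)\setminus\{j\}$. Thus (3) yields
$$
|u_j\,p(j)|\le|u_jf(j)|\le2\epsilon H^3.
$$
It follows that $|u_j|\le2\epsilon H^4$ for all $j$ outside the computable set
$$
G=E\cup\{j\in[d]:|p(j)|<1/H\}.
$$

At most $k$ points of $[d]$ satisfy $|p(j)|<1/H$. Otherwise, Lagrange interpolation at $k+1$ of them would give $1=p(0)<(k+1)d^k/H\le1$, where we used $k+1\le n$. Hence $|G|\le|E|+k\le n$, and we can set
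$$
\hat u_j=\frac{L(\Lambda_{G\setminus\{j\}})}{\Lambda_{G\setminus\{j\}}(j)}\quad(j\in G),\qquad\hat u_j=0\quad(j\notin G).
$$
Applying (3) with $\gamma=2\epsilon H^4$ gives $\|\hat u-u\|_\infty\le2\epsilon H^6=2/H\le1/4$. ∎

### 3.2. Guessing and correcting

A *guessing rule* for $\mathcal W$ maps $(z,r)$ to a vector $\hat w$ and a set $E\subset[d]$ of erased indices, with $\hat w=0$ when $z=0$. We require that, whenever $z$ is an $r$-approximation of some $w\in\mathcal W$,
$$
|E|+2|F|\le n,\qquad\text{where }F=\{j\notin E:|\hat w_j-w_j|>\epsilon r_j\}. \tag{5}
$$
The rule does not have to know the set $F$ of wrong guesses, and $\hat w$ need not belong to $\mathcal W$.

> **Algorithm 1: Guess and correct**
>
> **Input:** $y,\nu$. Set $z=0$ and $r=2H(\|y\|_\infty+\nu)$.
>
> **While** $r\ge H^7\nu$:
> 1. Compute $(\hat w,E)$ from $(z,r)$ by the guessing rule.
> 2. Compute $\hat u=\mathrm{Prony}\big((y-X\hat w)/r,\,E\big)$.
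> 3. Let $z_j$ be the multiple of $r_j/2$ nearest to $\hat w_j+r_j\hat u_j$, for each $j$.
> 4. Replace $r$ by $r/2$.
>
> **Output:** $z$.

### 3.3. Convergence and complexity

**Proposition 3.2.** *Let $\mathcal W$ be $\mathcal R_{Q,B}$, or $\mathcal W_Q$ with $B=1$, and suppose that it has a polynomial-time guessing rule for the design (2). For every $w\in\mathcal W$, Algorithm 1 stops after at most $1+\log_2(1+\|y\|_\infty/\nu)$ iterations, with*
$$
|z_j-w_j|\le H^7\beta^j\nu\qquad(j\in[d]).
$$
*Its running time is polynomial in $d$, $\log\beta$, $\log B$ and the size of $(y,\nu)$. If $y=Xw$ exactly, then $w$ can be computed exactly in polynomial time.*

**Proof.** We show that $z$ is always an $r$-approximation of $w$.

To check the initial state, assume $w\neq0$ and let $\rho=\max_j|w_j|\beta^{-j}$. Apply the rule to $(0,\rho)$ and put $u_j=w_j/(\rho\beta^j)$. By (5), $|u_j|\le\epsilon$ outside a set $G$ of size at most $n$. This set contains an index $j$ with $|u_j|=1$. Inequality (3), with $s=Vu=Xw/\rho$ and $f=\Lambda_{G\setminus\{j\}}$, gives
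$$
1\le H\|Xw\|_\infty/\rho+\epsilon H^2.
$$
Hence $\rho\le2H\|Xw\|_\infty\le2H(\|y\|_\infty+\nu)$, as required.

Now consider an iteration, and put $u_j=(w_j-\hat w_j)/r_j$. Then
$$
(y-X\hat w)/r=Vu+\eta/r,\qquad\|\eta/r\|_\infty\le\epsilon.
$$
By (5), Proposition 3.1 applies, so $\hat w_j+r_j\hat u_j$ is within $r_j/4$ of $w_j$. Rounding adds at most $r_j/4$, so the new $z$ is an $r/2$-approximation. The error bound and the iteration count now follow from the stopping rule.

In iteration $t$, step 3 produces $z_j=m_jr_j/2$ with an integer $m_j$ of $O(t)$ bits. The inputs to every iteration thus have polynomial size, which bounds the running time.

Finally, suppose $y=Xw$. Write $w=Zv$ as in Section 2.1, discarding dependent columns of $Z$. By (1), $XZ$ has full column rank. So $v$ is the unique solution of the rational system $XZv=y$, and Cramer's rule bounds the bit size of $w$ by a polynomial known in advance. Running the algorithm with $\log(1/\nu)$ polynomially large and rounding by continued fractions returns $w$ [Schrijver, 1986, Chapter 6]. ∎

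## 4. Clustered linear models

In this section $Q\ge2$ and $d\ge2Q$. We use the design (2) with
$$
n=2Q-1,\qquad\beta=H^8.
$$
Note that $r_{j-1}=\epsilon r_j/H$ and $H\ge8Q$.

### 4.1. Guessing by greedy clustering

If $w_j$ repeats an earlier value, copying the earlier estimate greatly improves on $z_j$. This can fail at the first occurrence of a value. It can also fail when two values are at a distance comparable to $r_j$, so that we cannot tell which one to copy. The next rule erases the failures that it can detect.

> **Algorithm 2: Greedy clustering rule**
>
> **For** $j=1,\dots,d$, let $C_j$ be the set of anchors $a<j$ with $|z_a-z_j|\le2r_j$.
> 1. If $C_j$ is empty, declare $j$ an *anchor*.
> 2. If $|z_a-z_b|>\epsilon r_j/2$ for some $a,b\in C_j$, declare $j$ *ambiguous*.
> 3. In the remaining case, set $\hat w_j=z_a$ for any $a\in C_j$.
>
> Let $E$ consist of the anchors and ambiguous indices, and set $\hat w_j=z_j$ on $E$.

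**Proposition 4.1.** *Algorithm 2 is a guessing rule for $\mathcal W_Q$ with $n=2Q-1$.*

**Proof.** Clearly $\hat w=0$ if $z=0$. Let $z$ be an $r$-approximation of $w\in\mathcal W_Q$, and let $q\ge1$ be the number of anchors. By construction, every index $i$ has an anchor $a\le i$ with $|z_a-z_i|\le2r_i$, and hence $|z_a-w_i|\le3r_i$.

Suppose that $w_j=w_i$ for some $i<j$. This anchor $a$ then satisfies
$$
|z_a-w_j|\le3r_{j-1}\le\epsilon r_j/2.
$$
Thus $a\in C_j$, and $j$ is not an anchor. If $j$ is not ambiguous either, then $|\hat w_j-z_a|\le\epsilon r_j/2$, so $j\notin F$. Anchors and elements of $F$ are therefore first occurrences of values of $w$, which gives
$$
|F|\le Q-q.
$$

For each ambiguous $j$, choose anchors $a,b$ as in step 2 and join them by an edge labeled $j$. The length $|z_a-z_b|$ of this edge lies in $(\epsilon r_j/2,\,4r_j]$. Suppose that the resulting multigraph has a cycle, possibly made of two parallel edges, and let $j$ be its largest label. The triangle inequality around the cycle gives
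$$
\epsilon r_j/2<4Q\,r_{j-1}=4Q\epsilon r_j/H\le\epsilon r_j/2,
$$
a contradiction. The graph is a forest, so at most $q-1$ indices are ambiguous. Altogether,
$$
|E|+2|F|\le q+(q-1)+2(Q-q)=2Q-1.\qquad∎
$$

### 4.2. Recovery

We can now state our first main result. It makes no assumption on the group sizes or on the gaps between the values.

**Proposition 4.2.** *For all $Q\ge2$ and $d\ge2Q$, the $(2Q-1)\times d$ design*
$$
X_{ij}=j^{\,i-1}(d+1)^{-8(2Q-1)j}
$$
*has a deterministic decoder on $\mathcal W_Q$ with amplification $\kappa=(d+1)^{(2Q-1)(8d+7)}$. It runs in time polynomial in $d$, $Q$ and the size of $(y,\nu)$. From noiseless rational labels, $w$ is recovered exactly in polynomial time. No design with fewer rows is injective on $\mathcal W_Q$.*

**Proof.** Combine Propositions 2.1, 3.2 and 4.1. ∎

If distinct values of $w$ are more than $4\kappa\nu$ apart, the partition is also recovered: $w_i=w_j$ if and only if $|z_i-z_j|\le2\kappa\nu$.

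### 4.3. Sensitivity to noise

The amplification above is very large. We show that it falls quickly with more samples, and that its exponential growth in $d/n$ is inherent.

**Proposition 4.3.** *Let $Q\ge2$ and $2Q-1\le n<d$. There is an explicit design with $n$ rows and a polynomial-time decoder on $\mathcal W_Q$ with*
$$
\log\kappa=O\Big(Q^2\,\frac dn\,\log\frac{Qd}{n}\Big).
$$
*Conversely, every design with $n$ rows and every decoder on $\mathcal W_Q$ satisfy*
$$
\kappa\ge\frac{Q^{d/n}-1}{Q-1},\qquad\text{and}\qquad\kappa\ge\frac{2^{(d-2Q)/3}}{4\sqrt Q}\quad\text{if }n=2Q-1.
$$

**Proof.** Split the features evenly into $\lfloor n/(2Q-1)\rfloor\ge n/(4Q)$ blocks, each of size at most $5Qd/n$. The restriction of $w$ to a block is clustered. Apply Proposition 4.2 to each block, or measure its entries directly if it has fewer than $2Q$. This proves the upper bound.

For the first lower bound, consider the $Q^d$ vectors in $\{0,\dots,Q-1\}^d$. Their images lie in a cube of side $Q-1$. Divide it into $M^n<Q^d$ equal cubes, where $M=\lceil Q^{d/n}\rceil-1$. Two images fall in the same cube, and (1) gives $\kappa\ge M/(Q-1)$.

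Now let $n=2Q-1$ and $S=[2Q-4]$, and assume $\kappa<\infty$. By the proof of Proposition 2.1, the columns of $X$ indexed by $S$ are independent. Let $P$ be the orthogonal projection onto the three-dimensional orthogonal complement of their span. There are $2^{d-2Q+4}$ binary vectors vanishing on $S$, and their images under $PX$ lie in a three-dimensional cube of side $2\sqrt n$. With $M=\lceil2^{(d-2Q+4)/3}\rceil-1$, two of these vectors $a\ne a'$ satisfy
$$
\|PX(a-a')\|_2\le2\sqrt{3n}/M.
$$
Choose $c$ supported on $S$ with $X(a-a'+c)=PX(a-a')$, and write $c=c_1-c_2$ with $c_1,c_2$ supported on the two halves of $S$. The vectors $a+c_1$ and $a'+c_2$ belong to $\mathcal W_Q$ and are at $\ell_\infty$ distance at least one. So (1) gives $\kappa\ge M/(2\sqrt{3n})$. We conclude using $M\ge\frac32\,2^{(d-2Q)/3}$ and $2\sqrt{3n}\le5\sqrt Q$. ∎

For fixed $Q$ and $n\le d/2$, the bounds on $\log\kappa$ agree up to a factor $O(\log(d/n))$. We do not determine the best dependence of $\kappa$ on $Q$.

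## 5. Sparse, clustered and rational linear models

Algorithm 2 exploits relations of the form $w_j-w_i=0$. We now allow all integer relations with bounded coefficients, and treat $\mathcal R_{Q,B}$ with $Q\ge1$ and $n=2Q<d$. We use two standard facts.

The first is a consequence of Cramer's rule. Suppose that $g_0,g_1,\dots,g_m\in\mathbb Z^Q$ have entries bounded by $A\ge1$, and that $g_0$ lies in the span of the others. Then there are integers $\lambda_i$ with
$$
\textstyle\sum_i\lambda_ig_i=0,\qquad\lambda_0\ne0,\qquad\sum_i|\lambda_i|\le(Q+1)\,Q!\,A^Q\le(2QA)^Q. \tag{6}
$$

The second concerns lattices. An LLL-reduced basis $e_1,\dots,e_m$ of a rational lattice can be computed in polynomial time [Lenstra et al., 1982]. The angle between any $e_l$ and the span of the others has sine at least $(\sqrt2/3)^m$ [Babai, 1986]. Consequently, for all real $\lambda_i$ and all $l$,
$$
|\lambda_l|\,\|e_l\|_2\le3^m\,\Big\|\sum_i\lambda_ie_i\Big\|_2. \tag{7}
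$$

### 5.1. Guessing by lattice reduction

Define
$$
\Delta=(2QB)^Q,\qquad\Gamma=2d\,3^d\Delta,\qquad K=(4QB\Gamma^2)^Q,\qquad\theta=\frac{\epsilon}{2\Gamma},\qquad\beta=H^8K\Gamma^3.
$$
Then $\log\beta=O(Qd+Q^2\log(2QB))$. Since $H\ge16$, consecutive scales satisfy
$$
3K\Gamma^2\,r_{j-1}=6\theta r_j/H<\theta r_j/2. \tag{8}
$$
For $a\in\mathbb Z^j$, we write $\langle a,z\rangle=\sum_{i\le j}a_iz_i$ and $\varphi_j(a)=\big(a,\langle a,z\rangle/r_j\big)$.

> **Algorithm 3: Lattice rule**
>
> **For** $j=1,\dots,d$:
> 1. Compute an LLL-reduced basis of $\varphi_j(\mathbb Z^j)$. Let $S_j$ be the set of $b\in\mathbb Z^j$ such that $\varphi_j(b)$ is a basis vector of Euclidean norm at most $\Gamma/d$.
> 2. If no $b\in S_j$ has $b_j\ne0$, declare $j$ an *anchor* and go to the next index.
> 3. Pick $b\in S_j$ with $b_j\ne0$. Let $z'=(z_1,\dots,z_{j-1},t)$, where $t$ solves $\langle b,z'\rangle=0$.
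> 4. If $|\langle b',z'\rangle|>\theta r_j$ for some $b'\in S_j$, declare $j$ *ambiguous*. Otherwise set $\hat w_j=t$.
>
> Let $E$ consist of the anchors and ambiguous indices, and set $\hat w_j=z_j$ on $E$.

The approximate relations found in step 1 need not hold for $w$. We show that false relations can do harm at no more than $Q$ indices. The reason is that small integer combinations of $Q$ real numbers occupy few scales, an idea related to the decomposition of Frank and Tardos [1987].

**Proposition 5.1.** *Algorithm 3 is a polynomial-time guessing rule for $\mathcal R_{Q,B}$ with $n=2Q$.*

**Proof.** The rule makes $d$ calls to LLL, and $\hat w=0$ if $z=0$. Let $z$ be an $r$-approximation of $w=Zv\in\mathcal R_{Q,B}$. By step 1,
$$
\|b\|_1\le\Gamma\quad\text{and}\quad|\langle b,z\rangle|\le\Gamma r_j\qquad\text{for all }b\in S_j. \tag{9}
$$
Call $j$ a *pivot* if row $j$ of $Z$ is not in the span of the preceding rows. There are at most $Q$ pivots. Call $j$ *resonant* if some $c\in\mathbb Z^d$ satisfies
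$$
\|c\|_1\le2\Gamma^2,\qquad\theta r_j/2\le|\langle c,w\rangle|\le3\Gamma^2r_j. \tag{10}
$$

*Step 1: at most $Q$ indices are resonant.* Choose a vector $c^{(j)}$ satisfying (10) for each resonant $j$. The vectors $g_j=Z^Tc^{(j)}\in\mathbb Z^Q$ have entries bounded by $2B\Gamma^2$, and $\langle g_j,v\rangle=\langle c^{(j)},w\rangle$. Suppose that some $g_j$ lies in the span of the $g_i$ with $i<j$ resonant. Taking the inner product of the relation (6) with $v$ gives
$$
\theta r_j/2\le|\langle g_j,v\rangle|\le K\cdot3\Gamma^2r_{j-1},
$$
which contradicts (8). The $g_j$ are therefore linearly independent.

*Step 2: anchors and elements of $F$ are pivots.* Suppose that $j$ is not a pivot. Applying (6) to the rows of $Z$ gives $a\in\mathbb Z^j$ with $a_j\ne0$, $\|a\|_1\le\Delta$ and $\langle a,w\rangle=0$. Then $|\langle a,z\rangle|=|\langle a,z-w\rangle|\le\Delta r_j$, so $\|\varphi_j(a)\|_2\le2\Delta$.

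Expand $\varphi_j(a)=\sum_l\lambda_le_l$ in the reduced basis. By (7), $|\lambda_l|\,\|e_l\|_2\le\Gamma/d$. The $\lambda_l$ are integers and $\|e_l\|_2\ge1$, so only basis vectors of norm at most $\Gamma/d$ occur, and
$$
a=\sum_{b\in S_j}\lambda_b\,b,\qquad\sum_{b\in S_j}|\lambda_b|\le\Gamma.
$$
As $a_j\ne0$, the index $j$ is not an anchor. If it is not ambiguous either, then $|\langle a,z'\rangle|\le\Gamma\theta r_j=\epsilon r_j/2$. On the other hand,
$$
\langle a,z'\rangle=a_j(t-w_j)+\sum_{i<j}a_i(z_i-w_i).
$$
Since $|a_j|\ge1$, we get $|t-w_j|\le\epsilon r_j/2+\Delta r_{j-1}\le\epsilon r_j$ by (8). Thus $j\notin F$.

*Step 3: ambiguous indices are resonant.* Let $b$ and $b'$ be the vectors in steps 3 and 4 of the algorithm, and put $c=b_jb'-b'_jb$. By (9), $\|c\|_1\le2\Gamma^2$ and $|\langle c,z\rangle|\le2\Gamma^2r_j$. Because $c_j=0$ and $\langle b,z'\rangle=0$, we also have
$$
|\langle c,z\rangle|=|\langle c,z'\rangle|=|b_j|\,|\langle b',z'\rangle|>\theta r_j,
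$$
and
$$
|\langle c,z-w\rangle|\le2\Gamma^2r_{j-1}\le\theta r_j/2.
$$
Hence $c$, padded with zeros, satisfies (10).

*Step 4: elements of $F$ are resonant.* Let $j\in F$, and let $b$ be the vector that defines $t=\hat w_j$. By (8) and (9),
$$
|\langle b,w\rangle|=\Big|b_j(w_j-t)+\sum_{i<j}b_i(w_i-z_i)\Big|\ge\epsilon r_j-\Gamma r_{j-1}\ge\theta r_j/2.
$$
Also $|\langle b,w\rangle|\le|\langle b,z\rangle|+\Gamma r_j\le2\Gamma r_j$. So $b$ satisfies (10).

The anchors, the ambiguous indices and $F$ are disjoint sets. Therefore
$$
|E|+2|F|=\big(\#\text{anchors}+|F|\big)+\big(\#\text{ambiguous}+|F|\big)\le\#\text{pivots}+\#\text{resonant}\le2Q.\qquad∎
$$

### 5.2. Recovery

This gives our second main result.

**Proposition 5.2.** *For all $Q,B\ge1$ and $d>2Q$, the design (2), with $2Q$ rows and $\beta$ as in Section 5.1, has a deterministic decoder on $\mathcal R_{Q,B}$ with*
$$
\log\kappa=O\big(Qd^2+Q^2d\log(2QB)\big).
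$$
*The design and the decoder depend only on $d$, $Q$ and $B$. The running time is polynomial in $d$, $Q$, $\log B$ and the size of $(y,\nu)$. From noiseless rational labels, $w$ is recovered exactly in polynomial time. No design with fewer rows is injective on $\mathcal R_{Q,B}$.*

**Proof.** Combine Propositions 2.1, 3.2 and 5.1. ∎

Some bound on $B$ is necessary, since the kernel of a rational design with $n<d$ contains a nonzero integer vector. Exponential amplification is necessary too: $\mathcal R_{Q,B}$ contains $\{0,1\}^d$, so the argument of Proposition 4.3 gives $\kappa\ge2^{d/n}-1$. We close with three consequences.

*Sparse and clustered vectors.* Roulet et al. [2015] also consider $k$-sparse vectors whose nonzero entries take at most $Q\le k$ values, and need a number of random samples of order $k\log d$. These vectors lie in $\mathcal R_{Q,1}$ and include all $Q$-sparse vectors. With a chosen design, exactly $2Q$ samples are therefore necessary and sufficient for polynomial-time recovery, whatever $k$ is. Prony's method alone would use $2k$.

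*Clustered magnitudes.* Vectors with at most $Q$ distinct nonzero absolute values, the structure promoted by OSCAR [Bondell and Reich, 2008], also lie in $\mathcal R_{Q,1}$ and include all $Q$-sparse vectors. The optimal number of samples is again $2Q$.

*Arbitrary dictionaries.* Let $w=D\alpha$, where $\alpha$ is real and $Q$-sparse and $D$ is an integer matrix with entries bounded by $B$. Then $w\in\mathcal R_{Q,B}$, so $w$ is recovered from $2Q$ samples in polynomial time. The dictionary may be unknown, arbitrarily coherent and exponentially large. Earlier guarantees for coherent dictionaries tolerate far more noise, but they use $D$, and assume either that $D^Tw$ is nearly sparse [Candès et al., 2011] or that a near-optimal projection is available [Davenport et al., 2013]. There is no conflict with the NP-hardness of sparse approximation [Natarajan, 1995], because the decoder finds $w$ without finding $\alpha$.

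## References

- D. Augot, P. Loidreau and G. Robert. Rank metric and Gabidulin codes in characteristic zero. *ISIT*, 2013.
- L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica* 6, 1986.
- T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. *IEEE Trans. Inf. Theory* 57, 2011.
- T. Blumensath and M. Davies. Sampling theorems for signals from the union of finite-dimensional linear subspaces. *IEEE Trans. Inf. Theory* 55, 2009.
- H. Bondell and B. Reich. Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics* 64, 2008.
- E. Candès, Y. Eldar, D. Needell and P. Randall. Compressed sensing with coherent and redundant dictionaries. *Appl. Comput. Harmon. Anal.* 31, 2011.
- M. Davenport, D. Needell and M. Wakin. Signal space CoSaMP for sparse recovery with redundant dictionaries. *IEEE Trans. Inf. Theory* 59, 2013.
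- M. Forbes and A. Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. *STOC*, 2012. arXiv:1111.0663.
- A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.
- E. Gabidulin. Theory of codes with maximum rank distance. *Probl. Inf. Transm.* 21, 1985.
- D. Gamarnik, E. Kızıldağ and I. Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. arXiv:1910.10890, 2019.
- D. Gamarnik and I. Zadik. High dimensional linear regression using lattice basis reduction. arXiv:1803.06716, 2018.
- A. Jalali, A. Javanmard and M. Fazel. New computational and statistical aspects of regularized regression with application to rare feature selection and aggregation. arXiv:1904.05338, 2019.
- S. Keiper, G. Kutyniok, D. G. Lee and G. Pfander. Compressed sensing for finite-valued signals. arXiv:1609.09450, 2016.
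- A. K. Lenstra, H. W. Lenstra and L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.* 261, 1982.
- Y. Lu and M. Do. A theory for sampling signals from a union of subspaces. *IEEE Trans. Signal Process.* 56, 2008.
- B. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.* 24, 1995.
- G. de Prony. Essai expérimental et analytique. *J. École Polytechnique* 1, 1795.
- V. Roulet, F. Fogel, A. d'Aspremont and F. Bach. Learning with clustering structure. arXiv:1506.04908, 2015.
- A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
- W. Wang, S. Wu, Z. Zhu, L. Zhou and P. X.-K. Song. Supervised homogeneity fusion: a combinatorial approach. arXiv:2201.01036, 2022.
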